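# Influence Implies Compromise: A Self-Interested Criterion That Forces Cooperation in Repeated General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Any learners that have no internal regret approach the correlated equilibria of a game, however they were designed. Guarantees of Pareto efficiency, by contrast, have required the agents to run a common algorithm. We give a criterion that does for efficiency what regret does for equilibrium. The criterion, $\gamma$-influence, concerns only an agent's own payoff. It lets the agent earn less than a periodic joint plan would pay only if its associates were open to that plan on $o(k^\gamma)$ of the $k$ occasions on which play was unsettled. If $\gamma<1/n$, then any $n$ learners with this property approach the weak Pareto frontier almost surely, in every finite game. This fails for every $\gamma>1/n$. We present an algorithm that knows only its own payoffs, has the property against all associates, and secures its minimax value. For fixed $n$, a finite-horizon version of the criterion yields efficiency in polynomial time.

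## 1. Introduction

A learning agent seldom chooses the algorithms of its associates, and it may not know their payoffs. It should nevertheless protect itself against hostile associates and reach profitable compromises with the others.

Crandall and Goodrich (2005) expressed this goal as a security property and a compromise/cooperate property. The latter has two parts. An agent should *influence* its associates to cooperate when this is possible, and it should *compromise*, meaning that it can be influenced in turn. They observed that influence, as they defined it, may require omniscience. Their algorithm M-Qubed cooperated empirically with copies of itself but not with many other learners, and they called for algorithms that cooperate with a larger class.

Several algorithms are now known to be efficient in self play. These results do not say what independently designed learners must have in common in order to cooperate.

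In this paper, we show that a quantitative form of influence is enough. It is attainable without omniscience, it is compatible with security, and it makes a separate requirement of compromise unnecessary. Learners that each look after their own opportunities well enough cannot remain at an outcome that all of them could improve upon. We also determine how well is well enough.

## 2. Definitions

There are $n\ge2$ agents. Agent $i$ has a finite action set $A_i$ with $|A_i|\ge2$ and a payoff function $R_i:A\to[0,1]$, where $A=A_1\times\dots\times A_n$. The joint action in round $t$ is $a^t$, the history is $h^t=(a^1,\dots,a^t)$, and the average payoff is $\mu_i^t=\frac1t\sum_{s\le t}R_i(a^s)$. Each agent knows its own payoff function and observes all actions. Its *minimax value* is $m_i=\max_{\pi_i}\min_{a_{-i}}R_i(\pi_i,a_{-i})$, attained by a mixed action $\pi_i^m$.

A *learner* $\sigma_i$ maps histories to distributions on $A_i$. Different learners randomize independently. A strategy $\tau$ of the *associates* of agent $i$ is any map from histories to distributions on $A_{-i}$. Thus, as in the definition of $m_i$, a guarantee against all associates covers associates that act jointly. By Kuhn's theorem, these definitions include algorithms with private random states.

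Let $C$ be the convex hull of the payoff vectors $R(a)$. The *Pareto gap* of $v\in C$ is
$$\operatorname{gap}(v)=\max_{u\in C}\min_i\,(u_i-v_i).$$
It is zero exactly on the weak Pareto frontier.

A *plan* is a periodic sequence $c=(c^1,c^2,\dots)$ of joint actions. Its *value* $R_i(c)$ is agent $i$'s mean payoff over a period. The vectors $R(c)$ are dense in $C$. Agent $i$ *follows* $c$ in round $t$ if $a_i^t=c_i^t$. Its associates *slip* in round $t$ if $a^t_{-i}\ne c^t_{-i}$.

Play is settled when the history ends with three consecutive copies of some nonempty block of joint actions. A round is an *occasion* if play is not settled when it begins. Let $k_t$ be the number of occasions among rounds $1,\dots,t$. Round 1 is an occasion, so $k_t\ge1$.

Fix a tolerance $d\ge1$. Suppose that agent $i$ were to follow $c$ forever, starting at the $j$th occasion. The *openness* $o_j(c)$ is the probability under $\tau$, given the history before that occasion, that the associates would slip at most $d$ times from then on. We set $o_j(c)=0$ if there is no $j$th occasion, and write
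$$O_t(c)=\sum_{j\le k_t}o_j(c).$$
In words, $O_t(c)$ counts the chances that the agent has had to obtain $R_i(c)$ by committing to $c$. The agent does not observe it.

## 3. Motivation

### 3.1. Self Play Is Not Enough

Take an algorithm that is secure and efficient in self play. Let it open with a password, and let it switch to a no-regret algorithm if the password is not returned. It keeps both guarantees. Yet two versions with different passwords end up in mutual defection in the prisoner's dilemma.

Standard regret guarantees do not help. Every correlated equilibrium, however inefficient, is the limit of some pair of no-swap-regret learners (Brown et al., 2023). At the other extreme, one might require a best response to every associate that forgives past play. No learner can meet that requirement (Loftin & Oliehoek, 2022). A useful criterion must lie between the two.

### 3.2. Two Properties

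**Property 1.** *(Security) Against all associates, $\liminf_t\mu_i^t\ge m_i$ almost surely.*

**Property 2.** *($\gamma$-Influence, $0<\gamma<1$) Against all associates, for every plan $c$ and every $\varepsilon>0$, almost surely*
$$\mathbf 1\big[\mu_i^t<R_i(c)-\varepsilon\big]\cdot\frac{O_t(c)}{k_t^{\gamma}}\longrightarrow0\qquad(t\to\infty).\tag{1}$$

In words, an agent may fall short of a plan only if it has had few chances to obtain it. The property is a lower bound on the agent's own payoff. It does not mention the payoffs of others, and it prescribes no signal or labeling of actions. It becomes stronger as $\gamma$ decreases or $d$ increases.

For example, suppose that the associates' action is a fixed function of the agent's last $d$ actions, as with tit-for-tat. Every periodic sequence of the agent's actions then determines a plan with $O_t(c)=k_t$. Hence (1) requires the agent to do as well as every such sequence, which is a guarantee of no policy regret (Arora et al., 2012). Property 2 extends this guarantee to associates that are receptive only now and then.

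The restriction to occasions has a simple reason. During a settled arrangement, an agent cannot test for a better one without risking the one it has. Theorem 3(c) shows that the property would be unattainable if all rounds were counted.

### 3.3. Measuring Existing Results

Table 1 lists typical guarantees. Those that cover all learners meeting an individual criterion give equilibrium. Those that give efficiency fix the learning rule. We know of no earlier criterion on an agent's own payoff that is attainable against all associates and forces efficiency in all games.

| Work | Assumption on the agents | Conclusion |
|---|---|---|
| Foster & Vohra (1997); Hart & Mas-Colell (2000) | No internal regret | Correlated equilibrium |
| Arora et al. (2018) | No policy regret | Policy equilibrium, a class containing all coarse correlated equilibria |
| Liu et al. (2026) | Minimize repeated policy regret | Certain subgame perfect equilibria; improved payoffs in experiments |
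| Arieli & Babichenko (2012); Marden et al. (2014); Jindani (2022) | A specified learning rule | Efficiency, in an approximate or limiting sense |
| Powers & Shoham (2004); Tossou et al. (2019); DiGiovanni & Tewari (2022) | Self play | Efficiency, with separate guarantees against other associates |
| **This paper** | **Property 2 with $\gamma<1/n$** | **Weak Pareto efficiency in every finite game** |

*Table 1.* Guarantees for play between learners.

Our proofs borrow three ideas. Rare commitment to a simple strategy comes from the reputation literature (Fudenberg & Levine, 1989). Aumann and Sorin (1989) used such perturbations to show that pure equilibria of common-interest games are nearly efficient. Associates that outwait a learner appear in the impossibility proof of Loftin and Oliehoek (2022). Slowly falling aspirations come from satisficing (Karandikar et al., 1998; Stimpson et al., 2001) and from the relaxation search of M-Qubed.

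## 4. The Try-and-Relax Algorithm

In this section, we describe an algorithm, Try-and-Relax (TR), that has both properties. It has one parameter $b\in(0,1)$ and maintains an aspiration $\alpha^t\ge m_i$.

### 4.1. Trials

Let $\nu$ be the distribution on plans that picks a period $\ell$ with probability $2^{-\ell}$ and then a uniform block in $A^\ell$. TR uses independent *proposals* $Z_1,Z_2,\dots$. With probability $q_j=\frac12j^{-b}$, the proposal $Z_j$ is drawn from $\nu$. Otherwise it is empty.

At the $j$th occasion, if $Z_j$ is a plan whose value exceeds the current aspiration, TR starts a *trial* in which it follows that plan. If the trial starts in round $s$, its term runs through round $js+2^j$. The trial is *abandoned* at the associates' $(d+1)$th slip, and it is *replaced* if another trial starts. Otherwise it is *completed* at the end of its term.

### 4.2. Relaxing the Aspiration

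Let $\Lambda(k)=\ln\ln\ln(k+2)$. The aspiration $\alpha^t$ is the maximum of $m_i$ and the numbers
$$R_i(c)-\big(\Lambda(k_t)-\Lambda(j)\big),\tag{2}$$
taken over all trials completed before round $t$, where $c$ is the trial's plan and $j$ is its starting occasion.

The function $\Lambda$ is unbounded, so every success is eventually forgotten. But $\Lambda(k)-\Lambda(k^b)\to0$, so little is forgotten while the number of occasions grows polynomially.

### 4.3. Adding Exploration

An agent must be able to unsettle play by itself. Let $L_t=\lceil\log_2(t+2)\rceil$.

**Lemma 1.** *After any $t$ rounds, agent $i$ has a sequence of $L_t$ actions, called a* break word, *that makes the following round an occasion whatever the associates do.*

*Proof.* It suffices that the agent's own action sequence not end with three copies of a block. Choose $L=L_t$ actions independently and uniformly from two fixed actions. Three copies of a block of length $p$ require each of the last $2p$ actions to equal the action $p$ rounds earlier. This has probability at most $2^{-\min(2p,L)}$. The sum over $p\le(t+L)/3$ is at most $\frac13+\frac{t+L}{3\cdot2^L}<1$. □

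Outside trials, TR runs a *routine*. A routine that starts in round $s$ plays $\pi_i^m$ for $\lceil\sqrt s\rceil$ rounds and then plays a break word. Table 2 summarizes the algorithm.

```
In each round t:
1) Compute the aspiration from Eq. (2).
2) If t is the j-th occasion and Z_j is a plan whose value
   exceeds the aspiration, start a trial of Z_j.
3) If a trial is running, follow its plan. End the trial after
   its (d+1)-th slip or at the end of its term.
4) Otherwise play the routine, restarting it if t is an
   occasion or a trial has just ended.
```
*Table 2.* The TR algorithm for agent $i$.

Trials start only at occasions. So the rounds from one occasion to the next consist of rounds of at most one trial, followed by at most one routine. In particular, $k_t\to\infty$.

## 5. Results

In this section, we prove that influence forces efficiency and that TR has both properties. We then show that the exponent $1/n$ is sharp and give a finite-horizon version.

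### 5.1. Influence Implies Compromise

The main theorem rests on a lemma about arbitrary learners. Whenever a plan might begin, some agent would be the first to give up on it. That agent can hardly distinguish its true associates from associates that would have gone on forever.

**Lemma 2.** *Let $\sigma_1,\dots,\sigma_n$ be any learners, and let $P$ be the law of their play. Fix a plan $c$ and numbers $\theta_j\in[0,1]$. For each $i$, there are a strategy $\tau_i$ of the associates of $i$ and a function $\lambda_i$ from histories to $[0,\frac12]$ with the following properties. Here $Q_i$ is the law of play under $(\sigma_i,\tau_i)$, and $o^i_j$ is the openness of $\tau_i$ to $c$.*

*(a) $P$-almost surely, $\sum_io_j^i\ge\frac12\theta_j^{\,n-1}$ for every occasion $j$ that takes place.*

*(b) $E_P\big[\sum_i\sum_t\lambda_i(h^t)\big]\le\frac12\sum_j\theta_j^{\,n}$.*

*(c) $Q_i(F)\ge E_P\big[\mathbf 1_F\prod_t(1-\lambda_i(h^t))\big]$ for every measurable set $F$ of plays.*

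*Proof.* Let $h$ be a history whose next round is the $j$th occasion. Let $h_x$ be $h$ extended by $x$ rounds in which everyone follows $c$. Put
$$S_l(x)=\prod_{y=0}^{x-1}\sigma_l\big(c_l^{|h|+y+1}\mid h_y\big).$$
This is the probability that agent $l$ follows $c$ for $x$ rounds if the others do. Note that $S_l(0)=1$.

Call $h$ *benign* if $S_l(x)\ge\theta_j$ for all $l$ and $x$. Otherwise, let $x\ge0$ be least such that $S_i(x+1)<\theta_j$ for some $i$, and *charge* $h$ to one such $i$. By minimality,
$$S:=\prod_{l\ne i}S_l(x)\ge\theta_j^{\,n-1}>0.$$
The *triggers* of $h$ are the one-round extensions of $h_x$ in which agent $i$ follows $c$, whatever the others do. Give each trigger the weight $\theta_j^{\,n-1}/(2S)\le\frac12$.

Under $P$ and given $h$, a trigger of $h$ is reached with probability $S\cdot S_i(x+1)\le S\theta_j$. Therefore
$$\text{weight}\times P(\text{a trigger of }h\text{ is reached}\mid h)\le\tfrac12\theta_j^{\,n}.\tag{3}$$

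Let $\lambda_i(h')$ be the largest weight that $h'$ has as a trigger of a history charged to $i$, or zero if there is none. The associates $\tau_i$ play $\sigma_{-i}$ until they *commit*, after which they follow $c$ forever. After each history $h'$, they commit with probability $\lambda_i(h')$, using a fresh coin.

Summing (3) over occasions gives (b).

For (c), draw a play from $P$ and toss the commitment coins along it. We can couple this play with the play under $(\sigma_i,\tau_i)$ so that the two agree until the first commitment. Given the play drawn from $P$, the probability that no commitment occurs is $\prod_t(1-\lambda_i(h^t))$.

For (a), let $P(h)>0$. Since $\lambda_i\le\frac12$, also $Q_i(h)>0$, so we may condition on $h$. Associates that have already committed never slip. It therefore suffices to bound the openness of associates that have not.

*Case 1: $h$ is benign.* Take any $i$ and let it follow $c$. The associates $\sigma_{-i}$ follow $c$ forever with probability at least $\theta_j^{\,n-1}$. The possibility of commitment only raises this probability.

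*Case 2: $h$ is charged to $i$.* Let $i$ follow $c$. With probability at least $S$, its associates follow $c$ for $x$ rounds. They may slip in the next round, but a trigger is reached in any case. They are then committed with probability at least $\theta_j^{\,n-1}/(2S)$. Since $d\ge1$, we get $o_j^i\ge\frac12\theta_j^{\,n-1}$. □

Case 2 shows the role of the tolerance $d$. Even if all agents give up in the same round, none has evidence that the others did more than slip once.

**Theorem 1.** *Let $\gamma<1/n$. In any $n$-player game, if every agent uses a learner with $\gamma$-influence, then $\operatorname{gap}(\mu^t)\to0$ almost surely.*

*Proof.* Fix a plan $c$ and $\varepsilon>0$. Apply Lemma 2 with $\theta_j=j^{-(1-\gamma)/(n-1)}$. Since $\gamma<1/n$, we have $n(1-\gamma)/(n-1)>1$, so $\sum_j\theta_j^{\,n}<\infty$.

By (b), $\sum_t\lambda_i(h^t)$ is finite $P$-almost surely. As $\lambda_i\le\frac12$, the product in (c) is then positive. Hence $Q_i(F)=0$ implies $P(F)=0$.

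Let $O_t^i=\sum_{j\le k_t}o_j^i$, which is a function of the history. Agent $i$ has $\gamma$-influence against $\tau_i$, so
$$\mathbf 1\big[\mu_i^t<R_i(c)-\varepsilon\big]\cdot O^i_t/k_t^\gamma\to0\tag{4}$$
holds $Q_i$-almost surely. By the previous paragraph, (4) holds $P$-almost surely for every $i$.

On the other hand, (a) gives, $P$-almost surely and for all $t$,
$$\sum_iO_t^i\ \ge\ \tfrac12\sum_{j\le k_t}j^{\gamma-1}\ \ge\ \tfrac12k_t^\gamma.$$
So in every round, some agent has $O_t^i/k_t^\gamma\ge1/(2n)$. By (4), for all large $t$, that agent has $\mu_i^t\ge R_i(c)-\varepsilon$.

Now apply this to finitely many plans whose payoff vectors are $\varepsilon$-dense in $C$ in the maximum norm. We obtain $\limsup_t\operatorname{gap}(\mu^t)\le2\varepsilon$ almost surely. Let $\varepsilon\to0$ along a sequence. □

By monotonicity, the agents may have different exponents below $1/n$ and different tolerances. The proof also applies to any other rule that determines occasions from the history and counts round 1.

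### 5.2. Security and Influence

We first give two lemmas about trials. For a plan $c$ of least period $\ell$, let $M(c)=3\ell(d+1)$.

**Lemma 3.** *Consider a trial of $c$ that starts at occasion $j$, and let $M=M(c)$.*

*(a) The trial is over before occasion $j+M+1$, if that occasion takes place.*

*(b) The agent's total payoff in the first $x$ rounds of the trial is at least $xR_i(c)-M$.*

*Proof.* A round is not an occasion if everyone followed $c$ in the preceding $3\ell$ rounds. So any later occasion that the trial meets lies within $3\ell$ rounds after its start or after one of its first $d$ slips. There are at most $M$ such rounds, which proves (a). For (b), an incomplete period costs at most $\ell$, and the slips cost at most $d+1$. □

Fix a plan $c$ and let $M=M(c)$. Call an occasion *covered* if the aspiration in that round is at least $R_i(c)$, or if a trial of $c$ starts there and is never abandoned or replaced. Let $\rho_j$ be a lower bound on the probability that $Z_j=c$ and $Z_{j+1},\dots,Z_{j+M}$ are all empty.

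**Lemma 4.** *Fix any associates, an integer $J\ge1$, and $z>0$. With probability at least $1-(M+1)e^{-z}$, the following holds for every $k$. If none of the occasions $J,\dots,k$ is covered, then*
$$\sum_{j=J}^k\rho_j\,o_j(c)<(M+1)z.$$

*Proof.* Let $\mathcal F_j$ be generated by $Z_1,\dots,Z_{j-1}$ and the play before the $j$th occasion (the whole play, if there is no such occasion). Let $H_j$ be the event that occasion $j$ takes place and is covered. By Lemma 3(a), $H_j\in\mathcal F_{j+M+1}$.

We claim that $\Pr(H_j\mid\mathcal F_j)\ge\rho_jo_j(c)$. This is clear if the occasion does not take place or the aspiration is at least $R_i(c)$. Otherwise, note that $Z_j,\dots,Z_{j+M}$ are independent of $\mathcal F_j$. With probability at least $\rho_j$, they start a trial of $c$ that, by Lemma 3(a), cannot be replaced. This trial escapes abandonment with probability at least $o_j(c)$, which proves the claim.

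Fix a residue class modulo $M+1$. Over the indices $j\ge J$ in this class, form the successive products of the factors $(1-\mathbf 1_{H_j})\exp(\rho_jo_j(c))$. Since $(1-y)e^y\le1$, these products form a nonnegative supermartingale starting at 1. It reaches $e^z$ with probability at most $e^{-z}$. A union bound over the $M+1$ classes finishes the proof. □

**Theorem 2.** *In every game, TR is secure and has $\gamma$-influence for every $\gamma\in(b,1)$. Against all associates, its expected accumulated loss satisfies*
$$E\big[T(m_i-\mu_i^T)\big]\le O\big(T^{1-b}+\sqrt T\log T\big).$$

*Proof. Step 1: security.* Let $D_t$ be the sum of $M(Z_j)$ over nonempty proposals with $j\le t$. Then $E[D_t]=O(t^{1-b})$. Since $D_t$ is nondecreasing, Markov's inequality and the Borel–Cantelli lemma along powers of two give $D_t=o(t)$ almost surely.

Every trial has value above $m_i$. By Lemma 3(b), the trials up to round $t$ lose at most $D_t$ in total relative to $m_i$.

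A routine that starts in round $s$ reaches its break word only after $\sqrt s$ rounds. So $O(\sqrt t)$ break words begin by round $t$, and they fill $O(\sqrt t\log t)$ rounds.

In the remaining rounds TR plays $\pi_i^m$. The loss accumulated in those rounds is a supermartingale with bounded increments. It has nonpositive mean and is almost surely at most $o(t)$. Security and the loss bound follow.

*Step 2: almost surely, $\liminf_t(\mu_i^t-\alpha^t)\ge0$.* Step 1 handles the rounds with $\alpha^t=m_i$. Suppose that $\alpha^t>m_i$, and let the maximum in (2) be attained by a trial that started at occasion $j$, in round $s$. Then
$$t>js+2^j\qquad\text{and}\qquad\Lambda(k_t)<\Lambda(j)+1.$$
Since $k_t\to\infty$, the second inequality shows that $j\to\infty$ as $t\to\infty$ through such rounds. It also gives $\ln(k_t+2)<(\ln(j+2))^3$. Together with the first inequality, this yields $s=o(t)$ and $k_t=t^{o(1)}$.

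From the end of this trial through round $t$, the aspiration is at least $\alpha^t$. So this trial, and all later ones up to round $t$, have value at least $\alpha^t$. We count separately the rounds before $s$, the trials from $s$ onward, and the routines:
$$t(\alpha^t-\mu_i^t)\le s+D_t+k_t\big(\lceil\sqrt t\rceil+L_t\big)=o(t).$$

*Step 3: influence.* Fix $c$ and $\varepsilon$. Let $M=M(c)$ and $\rho_j=q_j\nu(c)2^{-M}$. Apply Lemma 4 with $z=2\ln J$ for each $J\ge2$. By the Borel–Cantelli lemma, its conclusion almost surely holds for all large $J$.

For large $t$, take $J=\lceil k_t^b\rceil$ and $k=k_t-M-1$. Suppose that one of the occasions $J,\dots,k$ is covered. By Lemma 3(a), a trial that started there is over before round $t$. So for either kind of covered occasion, (2) gives
$$\alpha^t\ge R_i(c)-\big(\Lambda(k_t)-\Lambda(J)\big)=R_i(c)-o(1).$$
By Step 2, $\mu_i^t\ge R_i(c)-\varepsilon$ if $t$ is large.

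Thus, for large $t$ with $\mu_i^t<R_i(c)-\varepsilon$, none of these occasions is covered. Lemma 4 then gives
$$O_t(c)\le J+(M+1)+\frac{2(M+1)\ln J}{\rho_{k_t}}=O\big(k_t^b\log k_t\big)=o(k_t^\gamma).\qquad\square$$

**Corollary.** *For each $\gamma<1/n$, secure learners with $\gamma$-influence exist and need to know only their own payoffs. When any $n$ such learners play together, almost surely every limit point of $\mu^t$ is weakly Pareto efficient and gives each agent at least its minimax value.*

For two agents, the folk theorem makes these limit points Nash equilibrium payoffs of the undiscounted repeated game.

### 5.3. Sharpness

We use an $n$-player stag hunt with three actions: `stag`, `hare` and `hare′`. Either kind of hare pays $\frac12$. The action `stag` pays 1 if everyone plays it, and 0 otherwise. Thus $m_i=\frac12$, and we take $\pi_i^m$ to be `hare`.

**Theorem 3.** *Let $0<\gamma<1$.*

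*(a) If $\gamma>1/n$, there are $n$ secure learners with $\gamma$-influence whose payoffs in the stag hunt converge almost surely to $\frac12$.*

*(b) In the stag hunt, there are associates against which every learner with $\gamma$-influence almost surely has an accumulated loss $t(m_i-\mu_i^t)\ge0$ that is not $o(t^{1-\gamma})$.*

*(c) If every round were counted as an occasion, no learner would have $\gamma$-influence in the prisoner's dilemma.*

*Proof.* (a) Let all agents run TR with $1/n<b<\gamma$. They have both properties by Theorem 2.

Suppose that an agent is in a trial in a round with $k_t=k$. By Lemma 3(a), it has a nonempty proposal $Z_j$ with $j\le k$ and $M(Z_j)\ge k-j$. Since $M$ has an exponential tail under $\nu$, the probability that it has such a proposal is at most
$$\sum_{j\le k}q_j\,\nu(M\ge k-j)=O(k^{-b}).$$
The agents' proposals are independent, and $\sum_kk^{-nb}<\infty$. So almost surely, in every late round, some agent is outside a trial.

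Outside trials, an agent plays `stag` only in break words, which fill $o(t)$ rounds. Hence the rounds in which everyone plays `stag` have density zero, and $\limsup_t\mu_i^t\le\frac12$. Security gives the matching lower bound.

(b) Let the associates play `hare` and `hare′` according to the Thue–Morse sequence. This sequence contains no three consecutive copies of a block (Lothaire, 1983), so $k_t=t$. The loss is $X_t/2$, where $X_t$ counts the agent's plays of `stag`.

Suppose that $X_t=o(t^{1-\gamma})$ with positive probability. By Egorov's theorem, there are times $0=T_0<T_1<\cdots$ and an event $F$ of positive probability on which $X_{T_r}\le2^{-r}T_r^{1-\gamma}$ for all $r\ge1$. Put $\lambda_t=\frac12T_r^{\gamma-1}$ for $T_{r-1}<t\le T_r$.

Modify the associates as follows. After each round $t$ in which the agent plays `stag`, they commit to `stag` forever with probability $\lambda_t$. Along a play in $F$, these probabilities sum to at most $\frac12$. So with positive probability, the modified associates never commit.

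On that event, $k_t=t$ and $\mu_i^t\le\frac12$ for all $t$. But the openness in round $t$ to the all-`stag` plan $c$ is at least $\lambda_t$. Thus $O_{T_r}(c)\ge\frac12T_r^\gamma$ for all $r$, contradicting (1).

(c) Scale the usual payoffs $0,1,3,5$ by $\frac15$, and fix $\kappa\in(\gamma,1)$. The associate cycles through three phases.

1. Starting in round $s$, it cooperates for $\lceil s^\kappa\rceil$ rounds.
2. It cooperates until the agent defects, say in round $t$. With probability $\frac12t^{\kappa-1}$, it then commits to cooperating forever.
3. If it has not committed, it defects for $9t$ rounds and returns to phase 1.

Successive values of $t$ grow at least tenfold, so with positive probability the associate never commits. On this event there are two cases.

If phase 3 occurs finitely often, the agent eventually always cooperates, and $\mu_i^t\to\frac35$. The plan in which only the agent defects has value 1 and $O_t(c)=\Omega(t^\kappa)$.

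If phase 3 occurs infinitely often, consider the last round $t$ of each phase 1. There $\mu_i^t\le0.28+o(1)$, while mutual cooperation has value $\frac35$ and $O_t(c)=\Omega(t^\kappa)$.

Both cases contradict (1) with $k_t=t$. □

Theorems 1–3 also identify the cost of this route to cooperation. Among learners with $\gamma$-influence for some $\gamma<1/n$, the infimum of the worst-case loss exponent is exactly $1-1/n$. For two agents, this is the exponent $\frac12$ familiar from regret minimization.

### 5.4. Cooperation in Polynomial Time

Property 2 is asymptotic, and the trials of TR are long. When the horizon is known, a criterion based on recent occasions gives polynomial bounds.

Fix a round $T$, a window $K$ and a threshold $G$. Say that the associates have *ruled out* $c$ if $k_T\ge K$ and
$$\sum_{j=k_T-K+1}^{k_T}o_j(c)<G.$$

**Property 3.** *(Finite Influence, with parameters $T,\mathcal C,K,G,\varepsilon,\delta$) Against all associates and for every plan $c$ in the set $\mathcal C$,*
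$$\Pr\big(\mu_i^T<R_i(c)-\varepsilon\text{ and }c\text{ is not ruled out}\big)\le\delta.$$

**Theorem 4.** *Fix $n$ and $d$, and let $\varepsilon,\delta\in(0,1)$. There is a $T_0$, polynomial in $|A|$, $1/\varepsilon$ and $1/\delta$, with the following property. For every $T\ge T_0$ there are $\mathcal C,K,G,\delta'$, independent of the payoffs, such that:*

*(a) Any $n$ learners that have Property 3 with parameters $T,\mathcal C,K,G,4\varepsilon,\delta'$ satisfy $\operatorname{gap}(\mu^T)\le5\varepsilon$ with probability at least $1-\delta$.*

*(b) A variant of TR has this property. Against all associates, it also obtains $\mu_i^T\ge m_i-3\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Let $w=\lceil n/\varepsilon\rceil$. Let $\mathcal C$ consist of the plans that repeat a block of length $w$ made of at most $n+1$ constant runs. Then $N=|\mathcal C|\le|A|^{n+1}(w+1)^n$. By Carathéodory's theorem and rounding, the payoff vectors of these plans are $\varepsilon$-dense in $C$. Put
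$$M=3w(d+1),\qquad q=\frac{\varepsilon}{2M},\qquad\rho=\frac q{2N},\qquad\delta'=\frac{\delta}{2nN},$$
$$z=\ln\frac{2(M+1)}{\delta'},\qquad G=(M+1)\Big(1+\frac z\rho\Big),\qquad K=\Big\lfloor\frac{\varepsilon^2T}{L_T}\Big\rfloor,\qquad\theta=\Big(\frac{2nG}K\Big)^{1/(n-1)}.$$
Choose $T_0$ so that for all $T\ge T_0$,
$$K\ge2nG,\qquad NT\theta^n\le\delta,\qquad e^{-qT/3}+e^{-\varepsilon^2T/2}\le\delta'/2.$$
Here $N$ and $G$ are polynomially bounded and do not depend on $T$. As a function of $T$, the quantity $T\theta^n$ decays like $T^{-1/(n-1)}$ up to logarithmic factors. So $T_0$ can be taken polynomial.

(a) Fix $c\in\mathcal C$. Apply Lemma 2 with $\theta_j=\theta$ for $j\le T$ and $\theta_j=0$ afterwards. Let $F_i$ be the event that $\mu_i^T<R_i(c)-4\varepsilon$ and $\tau_i$ has not ruled out $c$. By Lemma 2(c),
$$P(F_i)\le Q_i(F_i)+E_P\sum_t\lambda_i(h^t).$$
Property 3 and Lemma 2(b) therefore give $\sum_iP(F_i)\le n\delta'+\frac12T\theta^n\le\delta/N$.

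If $k_T<K$, then no $\tau_i$ has ruled out $c$. Otherwise, by Lemma 2(a), the $n$ sums over the window total at least $\frac12K\theta^{n-1}=nG$, so some $\tau_i$ has not ruled out $c$. Hence the probability that $\mu_i^T<R_i(c)-4\varepsilon$ for all $i$ is at most $\delta/N$. A union bound over $\mathcal C$ proves (a).

(b) Change TR in four ways.

1. Each proposal is nonempty with probability $q$, and is then uniform on $\mathcal C$.
2. Trials have no time limit.
3. The aspiration in round $t$ is $\alpha(k_t)$, where $\alpha(k)=\max\{m_i,\,1-\varepsilon k/K\}$.
4. The routine plays a break word at once if the aspiration exceeds $m_i$. Otherwise it plays $\pi_i^m$ indefinitely.

The proofs of Lemmas 3 and 4 apply unchanged with the present $M\ge M(c)$. We may take $\rho_j=\rho$, because $(1-q)^M\ge\frac12$.

Let $\alpha^*=\alpha(k_T)$. We bound the shortfall relative to $\alpha^*$ in each kind of round up to $T$.

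- *Trials.* Every trial has value above $\alpha^*$. By a Chernoff bound, there are at most $2qT$ trials, except with probability $e^{-qT/3}$. Their shortfall is then at most $2qTM=\varepsilon T$.
- *Break words.* At most one is played between consecutive occasions, and only while $k_t<K/\varepsilon$. They fill at most $KL_T/\varepsilon\le\varepsilon T$ rounds.
- *Minimax rounds.* These occur only if $\alpha^*=m_i$. By Azuma's inequality, their shortfall is at most $\varepsilon T$, except with probability $e^{-\varepsilon^2T/2}$.

Thus, with probability at least $1-\delta'/2$,
$$\mu_i^T\ge\alpha^*-3\varepsilon\ge m_i-3\varepsilon.\tag{5}$$

Now fix $c\in\mathcal C$. Suppose that (5) holds and $\mu_i^T<R_i(c)-4\varepsilon$. Then $R_i(c)>\alpha^*+\varepsilon$. Since $R_i(c)\le1$, this implies $k_T>K$. It also implies that $\alpha(j)<R_i(c)$ at each of the last $K$ occasions.

Let $J$ be the least integer $j\ge1$ with $\alpha(j)<R_i(c)$. It does not depend on the play, and $J\le k_T-K+1$. A trial that is never abandoned or replaced now runs forever. So by Lemma 3(a), none of the occasions $J,\dots,k_T-M-1$ is covered.

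Outside the exceptional event of Lemma 4, which has probability at most $\delta'/2$, the total openness at these occasions is less than $(M+1)z/\rho$. The last $M+1$ occasions add at most $M+1$. The sum over the window is therefore less than $G$, and $c$ is ruled out. □

## 6. Summary and Discussion

We have shown that learners need not share an algorithm or know one another's payoffs in order to cooperate. It is enough that each satisfies a guarantee about its own missed opportunities. The guarantee is attainable together with security. It forces efficiency when its exponent is below $1/n$, and not when the exponent is above $1/n$. In this quantitative form, the influence half of Crandall and Goodrich's property does the work of the compromise half.

The results have several limits. They assume that actions are observed without noise, and the notion of an occasion is common to all agents. Openness is measured along the actual history, so influence gives no protection against offending an associate irreversibly. The case $\gamma=1/n$ is unresolved, and the polynomial in Theorem 4 has large degree.

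Finally, the theorems give weak Pareto efficiency but do not select a point on the frontier. A learner with influence can still be bullied down to nearly its minimax value. Whether an individual criterion can also force a fair division of the gains remains open.
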